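# The Robust Network Loading Problem under Polyhedral Demand Uncertainty: Polylogarithmic Approximation and the Strength of Cutset Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Network Loading Problem on an undirected network whose traffic may be any point of a given polytope. Facility types have arbitrary capacities, and their prices vary freely from edge to edge. Any number of facilities may be installed, and there are no flow costs or preinstalled capacities. We give a randomized polynomial-time algorithm that fixes one path per commodity and has expected cost $O(\log^2 k)$ times the optimum, where $k$ is the number of terminals. The guarantee holds even if the optimal design may split and reroute the traffic for each realization. We also prove that cutset inequalities alone, with coefficients truncated at the worst-case traffic of the cut, determine the optimal cost within a factor $O(\min\{\log^3 k,\ \log n\log 2\Delta\})$. Here $n$ is the number of nodes and $\Delta$ is at most the ratio of the largest to the smallest facility capacity. For bounded $\Delta$ this factor is best possible, already under the hose model.

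**Keywords:** Network loading problem, polyhedral demand uncertainty, cutset inequalities, integrality gap, approximation algorithms, buy-at-bulk network design.

## 1 Introduction

Suppose that ten offices must be connected to a data center, and that together they never send more than one unit of traffic. A facility of unit capacity costs 1 between an office and the center, and 0.1 between an office and a nearby switch. A planner who treats each office separately, or who designs for all peak demands at once, buys ten direct facilities and pays 10. It is enough to connect all offices to the switch and buy one direct facility, at a total cost of 2. The saving comes from grouping demands that cannot peak together.

Now let each direct link also offer a facility of capacity 1000 at price 2. The optimum does not change, but the linear relaxation can buy a thousandth of each large facility and pay 0.02. The cut around the center repairs most of the damage. At most one unit ever crosses it, so no facility on it should count for more than one unit, and this raises the bound to at least 1.

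In this paper we ask how far these two observations reach in the *Network Loading Problem (NLP)*. Can the right groups be found efficiently for every demand polytope and every price list? Do cuts always account for most of the optimal cost?

Polyhedral demand sets were introduced into routing by Ben-Ameur and Kerivin [4]. Altın, Yaman and Pınar [1] formulate the robust NLP with arbitrary facility types and project out the flow variables. For the hose model they derive facets from single cuts, and their experiments show that cutset inequalities remove most of the root gap. They close by asking what can be done for other demand polytopes. Mattia and Poss [19] study cutset and 3-partition inequalities under several routing schemes. These works concern exact methods and do not bound the worst-case gap.

Guarantees are known when either the prices or the demands are simple. If the cost functions of all edges are multiples of one function, tree embeddings give ratio $O(\log n)$ [2, 11]. This argument tolerates polyhedral uncertainty; see Goyal, Olver and Shepherd [13] for linear costs. With edge-dependent prices and known demands, NLP is essentially nonuniform buy-at-bulk network design. Chekuri et al. [7] gave the first polylogarithmic ratio, Chekuri and Jain [8] bounded the gap of the flow relaxation, and Gholami and Hajiaghayi [12] recently obtained a logarithmic ratio. Chakrabarty et al. [6] give a logarithmic ratio when only one commodity is active at a time.

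These results do not combine in any evident way. A tree embedding needs one metric, whereas nonuniform prices define a different metric for each traffic volume. The algorithms for known demands control the length of each path separately. Under uncertainty this is not enough, since the capacity needed on an edge depends on which commodities meet there.

Our main contribution is an $O(\log^2 k)$-approximation for the robust NLP on undirected networks, with no assumption on the polytope, the capacities or the prices (Theorem 2). We know of no earlier polylogarithmic guarantee for this problem. A single design achieves the ratio for static and dynamic routing, with splittable or unsplittable flows. For known demands the ratio of [12] remains better.

Our second contribution is polyhedral. For every demand polytope, the relaxation consisting of cutset inequalities only is within a factor $O(\log n\log 2\Delta)$ of the optimum (Theorem 1), and within $O(\log^3 k)$ whatever the numerical data (Theorem 2). Thus flow variables and metric inequalities can improve the bound by at most a polylogarithmic factor.

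Several ingredients are borrowed. Our random hubs are a variant of the exponential shifts of Miller, Peng and Xu [21], and the telescoping of hub distances over scales appears in Kyng et al. [16]. We keep near-winning hubs as in Elkin and Neiman [10] and count them as in Cohen [9]. Routing through hubs of growing scale goes back to [2, 14], and mixing two edge weights into one metric is used in [15]. Centers are packed at geometrically spaced price levels in [12], and our packing rule is that of Mettu and Plaxton [20]. The new element is a two-dimensional grid of hub assignments, through which each terminal takes a path determined by the worst-case traffic around it.

Section 2 defines the problem and Section 3 collects the properties of random hubs. We analyze the cutset relaxation in Section 4, present the general algorithm in Section 5, and conclude in Section 6.

## 2 Problem Definition

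Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. A commodity $q\in Q$ is an ordered pair $(s,t)$ of distinct nodes. The endpoints of commodities form the terminal set $W$, and $k=|W|\ge2$. The demand vector lies in a nonempty polytope $D\subseteq\mathbb R_+^Q$ given by linear inequalities. A facility of type $l\in L$ has capacity $C^l>0$ and costs $p_e^l\ge0$ on edge $e$. All data are rational. The model of [1] is

$$z_{stat}=\min \sum_{e\in E}\sum_{l\in L}p_e^ly_e^l\quad\text{s.t.}\quad \max_{d\in D}\sum_{q\in Q}d_qf_e^q\le\sum_{l\in L}C^ly_e^l\ \ \forall e\in E,$$

where $y\ge0$ is integer, $f^q$ is a unit flow between the endpoints of $q$, and $f_e^q$ counts both directions. Let $z_{path}$ be the optimum when each $f^q$ must use one path. Let $z_{dyn}$ be the optimum when the flows may depend on $d$. Then $z_{dyn}\le z_{stat}\le z_{path}$.

We replace each edge by parallel edges, one per facility type. From now on, edge $e$ offers a single facility, of capacity $C_e$ and price $c_e$. Put $\ell_e=c_e/C_e$. For $\beta\ge0$, let $\operatorname{dist}_\beta$ be the shortest-path distance for the weights $c_e+\beta\ell_e$. For $\beta>0$ we have

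$$\min\{1,C_e/\beta\}\,(c_e+\beta\ell_e)\le2c_e. \tag{1}$$

The *load* of $F\subseteq Q$ is

$$N(F)=\max_{d\in D}\sum_{q\in F}d_q .$$

It is monotone, subadditive and computable by linear programming. We discard commodities of load zero, and write $N_{\min}=\min_qN(\{q\})$.

A set $S\subseteq V$ *separates* a commodity if it contains exactly one of its endpoints. Let $B(S)$ be the load of the commodities that $S$ separates, and let $\delta(S)$ be the set of edges leaving $S$. The *cutset relaxation* is

$$z_{cut}=\min\Big\{\sum_ec_ey_e:\ y\ge0,\ \sum_{e\in\delta(S)}\min\{C_e,B(S)\}\,y_e\ge B(S)\ \ \forall S\subseteq V\Big\}. \tag{2}$$

The truncation of coefficients is standard; see [1, 5, 18]. Our algorithms never solve (2). Finally, let

$$\Lambda=\max_{q=(s,t)\in Q}\operatorname{dist}_{N(\{q\})}(s,t).$$

We assume $\Lambda>0$, since otherwise every commodity has a free path.

**Proposition 2.1.** *We have $\Lambda/2\le z_{cut}\le z_{dyn}$. Moreover, if $y$ is feasible for (2), then for all $S$ and $\beta>0$,*

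$$\operatorname{cap}_\beta(S):=\sum_{e\in\delta(S)}\min\{C_e,\beta\}\,y_e\ \ge\ \min\{B(S),\beta\}. \tag{3}$$

*Proof.* A feasible integer design has capacity at least $B(S)$ on $\delta(S)$. Either it installs there a facility with $C_e\ge B(S)$, or truncation does not affect it. In both cases it satisfies (2).

Inequality (3) holds with equality of thresholds, $\beta=B(S)$, by (2). It extends to all $\beta$ because $\operatorname{cap}_\beta(S)$ is nondecreasing in $\beta$ and $\operatorname{cap}_\beta(S)/\beta$ is nonincreasing.

Take $q=(s,t)$ and $\beta=N(\{q\})$. By (3), the capacities $y_e\min\{1,C_e/\beta\}$ support a unit $s$–$t$ flow. By (1), its cost under $c+\beta\ell$ is at most $2\sum_ec_ey_e$. $\square$

Both algorithms build their designs from shared paths, in the following way.

**Proposition 2.2.** *Let $\mathcal R$ be a family of paths, each with a set $F_R\subseteq Q$ of users. Suppose that the paths used by each commodity connect its endpoints. Then one can construct in polynomial time a feasible single-path design of cost at most*

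$$c\Big(\bigcup_{R\in\mathcal R}R\Big)+\sum_{R\in\mathcal R}\ell(R)\,N(F_R).$$

*Proof.* Route each commodity on a simple path inside the union of the paths it uses. If $F_e$ is the set of commodities routed on $e$, install $\lceil N(F_e)/C_e\rceil$ facilities there. They cost at most $c_e+\ell_eN(F_e)$, and nothing if $F_e$ is empty. By subadditivity, $N(F_e)\le\sum_{R\ni e}N(F_R)$. $\square$

Giving each commodity its own shortest path shows that $z_{dyn}\le|Q|\Lambda\le k^2\Lambda$.

## 3 Random Hubs

Let $(X,\psi)$ be a finite metric space in which zero and infinite distances are allowed. Each $h\in X$ draws an independent exponential variable $\omega_h$ of mean 1, called its *clock*. At scale $r>0$, the *score* of $h$ at $x$ is $\ln\omega_h+\psi(x,h)/r$.

The *hub* $h_r(x)$ is the point of least score. The *contenders* $K_r(x)$ are the points whose score exceeds the least by at most 2. Put

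$$Z_r(x)=\sum_h\exp(-\psi(x,h)/r),\qquad \pi_r(x,h)=\frac{\exp(-\psi(x,h)/r)}{Z_r(x)},\qquad \xi_r(x)=\sum_h\pi_r(x,h)\frac{\psi(x,h)}r,$$

where the sums run over points at finite distance from $x$.

**Proposition 3.1.** *For all $x,x',h\in X$ and $r>0$:*

i. *$\Pr[h_r(x)=h]=\pi_r(x,h)$ and $\Pr[h\in K_r(x)]\le8\pi_r(x,h)$.*

ii. *$\Pr[h_r(x)=h\ne h_r(x')]\le2\pi_r(x,h)\,\psi(x,x')/r$ if $\psi(x,x')<\infty$.*

iii. *If $\psi(x,x')\le r$, then $h_r(x')\in K_r(x)$. If $h\in K_r(x)$ and $\psi(x,h)=\psi(x,x')+\psi(x',h)$, then $h\in K_r(x')$.*

iv. *$\sum_{j\ge0}\xi_{2^jr}(x)\le2\ln|X|$.*

v. *$\mathbb E\,\big|\bigcup_{r>0}K_r(x)\big|\le8(1+\ln|X|)$.*

*Proof.* Write $\pi=\pi_r(x,h)$. The exponentials of the scores at $x$ are independent exponential variables with rates proportional to $\pi_r(x,\cdot)$. So for real $\theta$, the score of $h$ is at most $\theta$ plus every other score with probability

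$$\frac{\pi\exp\theta}{\pi\exp\theta+1-\pi}.$$

The choices $\theta=0$ and $\theta=2$ give (i).

Moving from $x$ to $x'$ changes each score by at most $\psi(x,x')/r$. Hence for $\theta=-2\psi(x,x')/r$, the event above makes $h$ the hub of both points almost surely. Its probability is at least $\pi\exp\theta\ge\pi(1+\theta)$, which gives (ii). The same bound on the change of scores gives the first part of (iii). In the second part, the score of $h$ drops by the largest possible amount.

By Jensen's inequality,

$$\frac{Z_{2r}(x)}{Z_r(x)}=\sum_h\pi_r(x,h)\exp\frac{\psi(x,h)}{2r}\ \ge\ \exp\frac{\xi_r(x)}2 .$$

Since $1\le Z_r(x)\le|X|$, taking logarithms and summing gives (iv).

For (v), order the points by distance from $x$. The $u$-th point can be a contender only if its clock is at most $\exp(2)$ times each earlier clock. This has probability at most $8/u$. $\square$

Clocks enter the algorithms only through comparisons of scores. Generating their bits as needed resolves these comparisons in expected polynomial time.

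## 4 Polyhedral Analysis

In this section we compare $z_{path}$ with $z_{cut}$. Let $C_{\min}$ and $C_{\max}$ be the extreme facility capacities, and put

$$\beta_0=\max\{C_{\min},N_{\min}\},\qquad \Delta=\max\Big\{1,\ \frac{\min\{C_{\max},N(Q)\}}{\beta_0}\Big\}\le\frac{C_{\max}}{C_{\min}} .$$

We will join hubs by paths. Heavy traffic around a pair of hubs pays for opening such a path, while light traffic keeps its load small. The construction uses only pairs of hubs that have both.

### 4.1 A Grid of Partitions

Let $T=\lceil\log_2\Delta\rceil$ and $M=\max\{1,N(Q)/\beta_0\}$. Put $\beta_i=2^i\beta_0$ and $r_j=2^j\Lambda/(nM)$. Let $J\ge1$ be the least integer for which $r_J$ is at least the diameter of $\operatorname{dist}_{\beta_{T+1}}$.

Consider the grid of points $\sigma=(i,j)$ with rows $0\le i\le T+1$ and columns $0\le j\le J$. Row 0 is the bottom side and column 0 is the left side. Write $\psi_\sigma=\operatorname{dist}_{\beta_i}$.

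For $j<J$, let $h_\sigma(v)$ be the hub of $v$ in $(V,\psi_\sigma)$ at scale $r_j$. We use four independent families of clocks, chosen by the parities of $i$ and $j$. For $j=J$, let $h_\sigma(v)=v_0$, a fixed node. Define $\xi_\sigma(v)=\mathbb E\,\psi_\sigma(v,h_\sigma(v))/r_j$. Proposition 3.1(iv), applied to each row, gives

$$\sum_\sigma\xi_\sigma(v)\le(T+2)(2\ln n+1). \tag{4}$$

The *cell* $(i,j)$ is the unit square with lower left corner $(i,j)$. It partitions $V$ into *pieces*: two nodes lie in the same piece if they have the same hub at each of the four corners. A piece $S$ of cell $(i,j)$ is *heavy* if $i<T$ and $B(S)>\beta_i$. Otherwise it is *light*.

Fix an optimal solution $y$ of (2), for the analysis only. For a piece $S$ of cell $(i,j)$, put $P(S)=\operatorname{cap}_{\beta_i}(S)/\beta_i$.

**Proposition 4.1.** *Let $S$ be a piece of cell $(i,j)$. If $S$ is light, then $B(S)\le\beta_iP(S)$. If $S$ is heavy, or if $i=0$ and $B(S)>0$, then $P(S)\ge1$.*

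*Proof.* Inequality (3) covers heavy pieces, and light pieces with $B(S)\le\beta_i$. Any other light piece has $i=T$ and $\beta_T<N(Q)$. Then $\beta_T\ge C_{\max}$, so $\beta_TP(S)=\sum_{e\in\delta(S)}C_ey_e\ge B(S)$.

Now let $i=0$ and $B(S)>0$. If $\beta_0=N_{\min}$, then $B(S)\ge\beta_0$ and (3) applies. If $\beta_0=C_{\min}$, then $P(S)=\sum_{e\in\delta(S)}y_e$, which is at least 1 by (2). $\square$

### 4.2 Routing between Heavy and Light Pieces

For a terminal $v$, call a cell heavy or light according to the piece that contains $v$. Let $\Gamma(v)$ be the symmetric difference of the bottom side of the grid and the boundaries of all cells that are heavy for $v$. It is a set of unit segments whose only points of odd degree are $(0,0)$ and $(0,J)$.

An interior segment belongs to $\Gamma(v)$ exactly when it lies between a heavy and a light cell. A bottom segment belongs to it exactly when the cell above is light. No top segment belongs to it.

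A *link* over the segment $\sigma\sigma'$ is an edge joining two pairs $(\sigma,h)$ and $(\sigma',h')$. Replacing each point $\sigma$ by $(\sigma,h_\sigma(v))$ turns $\Gamma(v)$ into a set of links $\hat\Gamma(v)$. We say that the commodity $(s,t)$ *uses* the links in the symmetric difference of $\hat\Gamma(s)$ and $\hat\Gamma(t)$.

The ends in column $J$ cancel in this symmetric difference. So if $h_{(0,0)}(s)\ne h_{(0,0)}(t)$, these two hubs give its only vertices of odd degree, and it contains a path between them.

Let $F_\lambda$ be the set of users of a link $\lambda$. We realize $\lambda$ by a shortest $h$–$h'$ path for the weights $c+N(F_\lambda)\ell$. We also join each terminal $v$ to $h_{(0,0)}(v)$ by a shortest path for $c+N(Q)\ell$, open to all commodities. Proposition 2.2 now yields a design.

For a link $\lambda$ over $\sigma\sigma'$, consider the cells that border this segment. Let $\mathcal S(\lambda)$ be the set of their pieces whose nodes have hub $h$ at $\sigma$ and hub $h'$ at $\sigma'$.

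**Proposition 4.2.** *Let $\lambda$ be a used link that is not over the left or right side. Every user of $\lambda$ is separated by a light piece in $\mathcal S(\lambda)$, and $\sum_{S\in\mathcal S(\lambda)}P(S)\ge1$.*

*Proof.* Let a user have endpoints $s$ and $t$, with $\lambda\in\hat\Gamma(s)\setminus\hat\Gamma(t)$.

Suppose that the segment is interior. Then $s$ lies in a light piece $S$ of one bordering cell and in a heavy piece $S'$ of the other. Both belong to $\mathcal S(\lambda)$, and $P(S')\ge1$. If $t\notin S$, then $S$ separates the commodity. If $t\in S$, then $t$ has the hubs of $\lambda$. As $\lambda\notin\hat\Gamma(t)$, the piece $S''$ of $t$ in the other cell must be light. Hence $S''\ne S'$, and $S''\in\mathcal S(\lambda)$ separates the commodity.

Suppose that the segment is on the bottom. The piece $S$ of $s$ in the cell above is light. It does not contain $t$, since otherwise $\lambda\in\hat\Gamma(t)$. So $B(S)>0$, and $P(S)\ge1$ by Proposition 4.1. $\square$

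**Theorem 1.** *For every instance of Section 2, the construction above runs in expected polynomial time and returns a feasible single-path design of expected cost $O(\log n\,\log2\Delta)\,z_{cut}$.*

*Proof.* The grid has polynomial size, and there are at most $k$ used links over each segment. This gives the running time.

Links over the right side join $v_0$ to itself and cost nothing. Links over the left side and the paths from terminals to their first hubs cost at most

$$2\sum_{v\in W}\sum_{i=0}^{T+1}\operatorname{dist}_{N(Q)}\big(v,h_{(i,0)}(v)\big).$$

Since $\operatorname{dist}_{N(Q)}\le M\operatorname{dist}_{\beta_i}$, the expectation is at most $2n(T+2)M\cdot2r_0\ln n=4(T+2)\Lambda\ln n$.

Let $\lambda$ be any other used link, joining $(\sigma,h)$ and $(\sigma',h')$. Let $\beta$ be the smallest $\beta_i$ among the bordering cells $(i,j)$; the other value, if any, is at most $2\beta$. By Propositions 4.1 and 4.2,

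$$\max\{1,N(F_\lambda)/\beta\}\le2\sum_{S\in\mathcal S(\lambda)}P(S).$$

So $\lambda$ costs at most $2\sum_{S\in\mathcal S(\lambda)}P(S)\operatorname{dist}_\beta(h,h')$. Every node $w$ of such a piece satisfies

$$\operatorname{dist}_\beta(h,h')\le\psi_\sigma(w,h_\sigma(w))+\psi_{\sigma'}(w,h_{\sigma'}(w)).$$

Expand $P(S)$ as a sum over $e\in\delta(S)$, and take for $w$ the endpoint of $e$ in $S$. A piece belongs to one link over each side of its cell, and a corner lies on two sides. Hence these links cost in total at most

$$4\sum_{\text{cells }(i,j)}\ \sum_{e}\sum_{w\in e}\ y_e\min\{1,C_e/\beta_i\}\ \chi_e\sum_{\text{corners }\sigma}\psi_\sigma(w,h_\sigma(w)), \tag{5}$$

where $\chi_e$ indicates that the endpoints of $e$ lie in different pieces of the cell.

Fix a cell and an edge $e=\{w,w'\}$, and put $\eta=(c_e+\beta_i\ell_e)/r_j$. If $\chi_e=1$, some corner $\tau$ outside column $J$ has $h_\tau(w)\ne h_\tau(w')$. We have $\psi_\tau(w,w')\le2\eta r_j$, and the scale of $\tau$ is at least $r_j$. Apply Proposition 3.1(ii), and use the independence of the corners when $\sigma\ne\tau$. This gives

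$$\mathbb E\big[\mathbf 1\{h_\tau(w)\ne h_\tau(w')\}\,\psi_\sigma(w,h_\sigma(w))\big]\le4\eta\;\mathbb E\,\psi_\sigma(w,h_\sigma(w))\le8\eta\,r_j\,\xi_\sigma(w).$$

Sum over the four choices of $\tau$ and use (1). The term of (5) belonging to the cell, $e$, $w$ and $\sigma$ then has expectation $O(c_ey_e\,\xi_\sigma(w))$. Each grid point is a corner of at most four cells. By (4), the expectation of (5) is $O((T+2)\log n)\,z_{cut}$. Finally, $\Lambda\le2z_{cut}$. $\square$

The factor $\log n$ is unavoidable. The example is the usual expander one [17].

**Proposition 4.3.** *For infinitely many $n$ there is a hose instance with one facility type and $z_{dyn}=\Omega(\log n)\,z_{cut}$. This persists if $z_{cut}$ is strengthened by all inequalities valid for the integer solutions of single cut constraints.*

*Proof.* Take a cubic graph with $|\delta(S)|\ge\varepsilon\min\{|S|,|V\setminus S|\}$ for all $S$, where $\varepsilon>0$ is a constant. Let all prices and capacities be 1. Let $Q$ contain all pairs, and let $D$ be defined by $\sum_t(d_{st}+d_{ts})\le1$ for all $s$.

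The integer vector $y_e=\lceil1/\varepsilon\rceil$ satisfies every cut constraint, hence every added inequality, and costs $O(n)$. On the other hand, $d_{st}=1/(2(n-1))$ is a feasible demand of total value $n/2$. The average distance in a cubic graph is $\Omega(\log n)$, so routing it needs total capacity $\Omega(n\log n)$. $\square$

## 5 An Algorithm for Arbitrary Data

The number of rows in Section 4 grows with $\Delta$. We now index the rows by price instead of traffic volume, which leaves only $O(\log k)$ of them. The difficulty is to avoid paying for new edges in every column. We overcome it by restricting the hubs of each row to a small set of terminals.

### 5.1 States and Certificates

We reset the notation of the grid. Put $a_i=2^i\Lambda/k^2$ and $r_j=2^ja_0/N(Q)$. A *state* is a pair $\sigma=(i,j)$ with *level* $i\ge0$ and *column* $j\ge0$. States are ordered componentwise.

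Let $\rho_\sigma$ be the shortest-path distance for the weights $c_e/a_i+\ell_e/r_j$. It is nonincreasing in $\sigma$. Let $U_\sigma(v,\theta)$ be the closed ball of radius $\theta$ around $v$.

A commodity $(s,t)$ is *near* in $\sigma$ if $\rho_\sigma(s,t)\le1$, and *far* otherwise. A commodity that is far in $\sigma$ is far in all smaller states. A node $v$ is *busy* in $\sigma=(i,j)$ if

$$N\big(\{q:\ q\text{ is far in }\sigma\text{ and has an endpoint in }U_\sigma(v,2)\}\big)>a_i/r_j .$$

A *witness* of $q$ is a pair $(v,\sigma)$ such that $v$ is an endpoint of $q$ and $q$ is far in $\sigma$. Its ball is $U_\sigma(v,1)$. A set $F$ of commodities, with one witness each, is *coherent* if:

- all witness states lie in one column;
- each terminal occurs with at most one state;
- every commodity of $F$ is far in all the witness states.

Let $U(F)$ be the union of the witness balls. A function $m:V\to\mathbb R_+$, extended additively to sets, is a *certificate* if it has the following two properties.

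- **(C1)** If $v$ is busy in $\sigma=(i,j)$, then $m(U_\sigma(v,3))\ge a_i/2$.
- **(C2)** If $F$ is coherent in column $j$ and no witness $(v,\sigma)$ has $v$ busy in $\sigma$, then $r_jN(F)\le4m(U(F))$.

Certificates are used only in the analysis.

**Proposition 5.1.** *There is a certificate with $m(V)=2z_{dyn}$.*

*Proof.* Let $y$ be an optimal integer design for dynamic routing, and put $m(w)=\sum_{e\ni w}c_ey_e$. Call a witness $(v,\sigma)$ at level $i$ *rich* if $m(U_\sigma(v,1))\ge a_i/2$. We first show that

$$r_jN(F)\le2m(U(F))\quad\text{if $F$ is coherent in column $j$ and has no rich witness.} \tag{6}$$

Route a demand attaining $N(F)$ in the design $y$, and decompose the flow into simple paths. Follow a path of $q\in F$ from its witness, up to and including the first edge that leaves the witness ball. This prefix has weight more than 1 in the witness state. Its edges have $y_e\ge1$ and an endpoint in the ball, so its price is less than $a_i/2$. Hence its $\ell$-length exceeds $r_j/2$.

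Summing over the flow, $r_jN(F)/2$ is at most the sum of $\ell_eC_ey_e=c_ey_e$ over the edges that meet $U(F)$. This proves (6).

For (C1), let $F$ be the set of commodities in the definition of busy. Give each the witness formed by an endpoint in $U_\sigma(v,2)$ and the state $\sigma$. Then $U(F)\subseteq U_\sigma(v,3)$. Either some witness is rich or (6) applies, and both cases give (C1).

For (C2), scan the rich witnesses by nonincreasing level. Keep a witness if its ball is disjoint from those kept before. Assign each commodity with a rich witness to a kept witness $(v,\sigma)$, of at least the same level, whose ball meets its own.

The commodities assigned to $(v,\sigma)$ are far in $\sigma$ and have an endpoint in $U_\sigma(v,2)$. As $v$ is not busy, their load is at most $a_i/r_j\le2m(U_\sigma(v,1))/r_j$. Sum over the disjoint kept balls, and apply (6) to the remaining commodities. $\square$

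**Proposition 5.2.** *There is a certificate with $m(V)=O(\log k)\,z_{cut}$.*

*Proof.* Let $y$ be optimal for (2). Put $\gamma=2\ln(4k)$ and $m(w)=4\gamma\sum_{e\ni w}c_ey_e$.

Let $F$ be coherent in column $j$. List its at most $k$ distinct witnesses $(v_u,\sigma_u)$ by nonincreasing level $i_u$, and put $b_u=a_{i_u}/r_j$. As in [3], give each witness a ball for $\rho_{\sigma_u}$ whose radius is an independent exponential variable of rate $\gamma$. Let $S_u$ be the $u$-th ball minus the earlier ones.

Suppose that ball $u$ is the first to contain an endpoint of $e$. If it misses the other endpoint, charge $e$ the amount $y_e\min\{C_e,b_u\}$. By memorylessness, the conditional probability of this is at most $\gamma(c_e+b_u\ell_e)/a_{i_u}$. By (1), the expected charge of $e$ is at most $2\gamma c_ey_e/r_j$.

All radii are at most $1/2$ with probability at least $3/4$. By Markov's inequality, there is an outcome in which this holds and the edges meeting $U(F)$ are charged at most $m(U(F))/r_j$ in total. Fix this outcome.

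Let $F_u$ consist of the commodities whose witness node lies in $S_u$. These sets partition $F$. By coherence, $S_u$ separates every member of $F_u$. An edge of $\delta(S_u)$ meets $U(F)$ and is charged by a ball $u'\le u$, for which $b_{u'}\ge b_u$. Each edge lies in at most two of these cuts. Hence (3) gives

$$\sum_u\min\{N(F_u),b_u\}\le\sum_u\operatorname{cap}_{b_u}(S_u)\le\frac{2m(U(F))}{r_j}.$$

In the situation of (C2) we have $N(F_u)\le b_u$ for all $u$, so the left side is at least $N(F)$. For (C1), choose $F$ as in the previous proof. Then every $b_u$ equals $a_i/r_j<N(F)$, so the left side is at least $a_i/r_j$. $\square$

### 5.2 Trajectories

The *trajectory* of a terminal $v$ starts at $(0,0)$. From $(i,j)$ it moves to $(i+1,j)$ if $v$ is busy there, and to $(i,j+1)$ otherwise. No node is busy in $(0,0)$, so every trajectory visits $(0,1)$.

By Proposition 5.1, a busy state has $a_i/2\le2z_{dyn}\le2k^2\Lambda$. So no trajectory exceeds level $I=\lfloor3+4\log_2k\rfloor$.

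Let $J$ be the least integer with $a_I/r_J<N_{\min}$. We follow trajectories through column $J$ only. In that column, an endpoint of a far commodity is always busy. Hence the trajectory of each endpoint of $q$ reaches a state in which $q$ is near.

**Proposition 5.3.** *Let $q$ be far in $(0,1)$. One can construct a walk in the grid of states from $(0,1)$ to $(0,1)$, within levels $0,\dots,I$ and columns $1,\dots,J$, called the itinerary of $q$. Each of its states is owned by an endpoint of $q$, the first and the last by different endpoints, and the following hold.*

i. *The trajectory of the owner of $(i,j)$ visits level $i$ in a column not exceeding $j$.*

ii. *Let $(i,j)$ be the smaller state of a step. Then $q$ has a witness $(v,(i^\circ,j-1))$ with $i^\circ\le i$, where $(i^\circ,j-1)$ is the state from which the trajectory of $v$ leaves column $j-1$. In each of the two states of the step, $v$ is within distance 1 of the owner. Moreover, $i^\circ=i$ or $q$ is far in $(i-1,j-1)$.*

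*Proof.* Let $s,t$ be the endpoints. Let $\sigma_s=(i_s,j_s)$ and $\sigma_t=(i_t,j_t)$ be the first states on their trajectories in which $q$ is near. Each has a predecessor in which $q$ is far. So neither exceeds the other strictly in both coordinates, and we may name the endpoints so that $i_t\le i_s$ and $j_s\le j_t$.

The itinerary has three parts.

1. Follow the trajectory of $s$ from $(0,1)$ to $\sigma_s$.
2. While the current state $(i,j)$ is not $\sigma_t$, move to $(i-1,j)$ if $i>i_t$ and $q$ is near there. Otherwise move to $(i,j+1)$.
3. Follow the trajectory of $t$ backwards from $\sigma_t$ to $(0,1)$.

Part 2 reaches $\sigma_t$, because in column $j_t$ it descends all the way to level $i_t$. Let $s$ own the states before $\sigma_t$, and let $t$ own the rest. Property (i) follows, since part 2 stays in levels at most $i_s$ and columns at least $j_s$.

In part 1 take $v=s$, and in part 3 take $v=t$. The commodity is far in the smaller state of each such step, and hence in all states below it. The owner differs from $v$ only if the state is $\sigma_s=\sigma_t$, where $q$ is near. This proves (ii) for these parts.

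In part 2 take $v=t$. The commodity is near in all states of this part, so $t$ is within distance 1 of the owner. Since $j\le j_t$, the trajectory of $t$ leaves column $j-1$ before it reaches $\sigma_t$. It does so at a level $i^\circ\le i_t\le i$, and $q$ is far there.

It remains to check that $q$ is far in $(i-1,j-1)$ for each state $(i,j)$ of part 2 with $i\ge1$. At level $i_t$ this follows from the predecessor of $\sigma_t$. Above that level we use induction. It holds at $\sigma_s$ because of the predecessor of $\sigma_s$. A descent preserves it. A move from $(i,j)$ to $(i,j+1)$ is made only when $q$ is far in $(i-1,j)$. $\square$

### 5.3 Nets and Hubs

We choose a set $Y_i$ of terminals for each level. Let $Y_0=W$. For $1\le i\le I$, consider the terminals $v$ whose trajectory enters level $i$, say in column $j(v)$. Scan them by nondecreasing $j(v)$. Put $v$ into $Y_i$ if $U_{(i-1,j(v))}(v,3)$ is disjoint from the corresponding balls of the terminals already chosen.

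Each such $v$ is busy in $(i-1,j(v))$. So (C1) gives, for every certificate $m$,

$$|Y_0|\,a_0\le\Lambda,\qquad |Y_i|\,a_i\le4m(V)\quad(i\ge1). \tag{7}$$

By the order of the scan and Proposition 5.3(i), the owner of a state $(i,j)$ is within $\rho_{(i,j)}$-distance 6 of $Y_i$.

For a node $w$, take the least $j\le J$, if any, for which some point of $Y_i$ is within $\rho_{(i,j)}$-distance 8 of $w$. Fix such a point as the *anchor* $x_i(w)$, taking $w$ itself if $w\in Y_i$. The anchor stays within distance 8 in all later columns. Thus one anchor serves the whole level.

Let $X_i=Y_i\cup Y_{i-1}$, with $Y_{-1}=\emptyset$. We define a graph $H_i$ on $X_i$. If $\rho_{(i,j)}(x,x')\le18$ for some $j\le J$, take the least such $j$ and join $x$ and $x'$ by an edge of length $r_j$. This edge represents a path of $G$ with price at most $18a_i$ and $\ell$-length at most $18r_j$. Let $\psi_i$ be the distance in $H_i$.

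For $\sigma=(i,j)$, let $h_\sigma$, $K_\sigma$ and $\xi_\sigma$ refer to $(X_i,\psi_i)$ at scale $r_j$. Each level has two families of clocks, one for even and one for odd columns, and all families are independent. A state $\sigma=(i,j)$ with owner $o$ is given the hub $h_\sigma(x_i(o))$.

---

**Algorithm 1** Robust Network Loading

1. Route each commodity that is near in $(0,1)$ on a $\rho_{(0,1)}$-shortest path.
2. Compute the trajectories, the itineraries and the graphs $H_i$. Draw the clocks.
3. For each level $i$, each $x\in X_i$ and each $h\in\bigcup_{j\le J}K_{(i,j)}(x)\setminus\{x\}$, take the first edge of a shortest $x$–$h$ path in $H_i$. Open the path of $G$ that it represents. Let $G^\circ$ be the union of the opened paths.
4. For each remaining commodity, list the hubs along its itinerary, with its two endpoints at the ends. Join consecutive nodes by fixed $\ell$-shortest paths of $G^\circ$.
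5. Install facilities as in Proposition 2.2.

---

By the second part of Proposition 3.1(iii), a contender of $x$ remains a contender at the next node towards it. The edges of $H_i$ have positive length, so induction on the distance gives

$$h\in K_{(i,j)}(x)\ \Longrightarrow\ G^\circ\text{ has an }x\text{–}h\text{ path of }\ell\text{-length at most }18\,\psi_i(x,h). \tag{8}$$

As before, a *link* consists of two adjacent states with one hub each. Its users are the commodities whose itineraries have a step with these states and hubs.

**Proposition 5.4.** *Let $\lambda$ be a used link, joining $(\tau,h)$ and $(\tau',h')$, where $\tau=(i,j)$ is the smaller state. Let $F_\lambda$ be its set of users and let $m$ be a certificate. There is a nonempty set $U_\lambda\subseteq V$ such that*

$$N(F_\lambda)\le16\,m(U_\lambda)/r_j,$$

*and every $w\in U_\lambda$ has an anchor $x=x_i(w)$ with $h\in K_\tau(x)$ and $h'\in K_{\tau'}(x)$.*

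*Proof.* Give each user a witness from Proposition 5.3(ii), and let $U_\lambda$ be the union of the witness balls. The users with $i^\circ=i$ form a coherent set. So do those with $i^\circ<i$, since they are all far in $(i-1,j-1)$. A trajectory leaves a column only from a state in which its terminal is not busy. Applying (C2) to both sets gives $r_{j-1}N(F_\lambda)\le8m(U_\lambda)$.

Let $w$ lie in the witness ball of a user, and let $o$ and $o'$ be the owners of $\tau$ and $\tau'=(i',j')$ in its step. The witness state is below both states, so $\rho_\tau(w,o)\le2$ and $\rho_{\tau'}(w,o')\le2$. As $o$ is within distance 6 of $Y_i$, the anchor $x=x_i(w)$ exists and $\rho_\tau(w,x)\le8$. Also $x\in X_i\cap X_{i'}$. Therefore

$$\rho_\tau(x,x_i(o))\le18,\qquad\rho_{\tau'}(x,x_{i'}(o'))\le18 .$$

This means $\psi_i(x,x_i(o))\le r_j$ and $\psi_{i'}(x,x_{i'}(o'))\le r_{j'}$. The first part of Proposition 3.1(iii) completes the proof. $\square$

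### 5.4 The Approximation Guarantee

**Theorem 2.** *For every instance of Section 2, Algorithm 1 runs in expected polynomial time and returns a feasible single-path design. Its expected cost is at most $O(\log^2k)\,z_{dyn}$ and at most $O(\log^3k)\,z_{cut}$.*

*Proof.* We have $J=O(\log k+\log(N(Q)/N_{\min}))$, which is polynomial in the input size. So there are polynomially many states and evaluations of $N$. The paths of Step 4 exist by (8) and Proposition 5.4; for the two ends, recall that $x_0(v)=v$ for a terminal $v$. Hence the design is feasible.

Fix a certificate $m$. We bound the terms of Proposition 2.2 in four groups.

*Direct paths.* Each path of Step 1 contributes at most $a_0+r_1N(Q)=3a_0$. The total is at most $3\Lambda$.

*Price of $G^\circ$.* By Proposition 3.1(v), applied to both families of clocks, each $x\in X_i$ opens $O(\log k)$ paths in expectation. Each has price at most $18a_i$. By (7), $|X_i|a_i=O(m(V)+\Lambda)$. Summing over the levels gives $\mathbb E\,c(G^\circ)=O(\log^2k)(m(V)+\Lambda)$.

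*End paths.* The path from a terminal $v$ to $h_{(0,1)}(v)$ has load at most $N(Q)$. By (8) and Proposition 3.1(iv), its expected $\ell$-length is at most $36r_1\ln k$. These paths contribute $O(ka_0\log k)=O(\Lambda)$ in expectation.

*Links.* Let $R_\lambda$ be the path realizing the link $\lambda$ of Proposition 5.4. For every $w\in U_\lambda$, (8) gives

$$\ell(R_\lambda)\le18\big(\psi_i(x,h)+\psi_{i'}(x,h')\big),\qquad x=x_i(w).$$

Multiply by $16m(w)/r_j$, and sum over $w\in U_\lambda$ and over all links. We obtain

$$\sum_\lambda\ell(R_\lambda)N(F_\lambda)\le288\sum_{w\in V}m(w)\sum_{\tau<\tau'}\ \sum_{h\in K_\tau(x)}\ \sum_{h'\in K_{\tau'}(x)}\frac{\psi_i(x,h)+\psi_{i'}(x,h')}{r_j}. \tag{9}$$

Here $\tau=(i,j)$ and $\tau'=(i',j')$ run over adjacent states of the grid, and $x=x_i(w)$. Terms without an anchor are omitted.

The anchors are not random, and adjacent states have independent clocks. By Proposition 3.1(i) and $r_{j'}\le2r_j$, the double sum over $h$ and $h'$ has expectation at most $128\,(\xi_\tau(x)+\xi_{\tau'}(x))$.

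For fixed $w$ and $i$, the anchor $x$ is the same in all columns. So Proposition 3.1(iv) bounds the sum over the columns by $O(\log k)$, however many there are. There are $I+1=O(\log k)$ levels, and hence (9) has expectation $O(\log^2k)\,m(V)$.

Altogether the expected cost is $O(\log^2k)(m(V)+\Lambda)$. Propositions 5.1 and 5.2, together with $\Lambda\le2z_{cut}\le2z_{dyn}$, give the two bounds. $\square$

**Remark 1.** *Since $z_{cut}\le z_{dyn}\le z_{stat}\le z_{path}$, Algorithm 1 is an $O(\log^2k)$-approximation for each of the three routing models, and for every model between them. A static design cannot be guaranteed a ratio below order $\log n$ against $z_{dyn}$, even for linear costs [13].*

**Remark 2.** *The polytope enters only through the function $N$. Both theorems therefore hold for any nonempty compact set $D\subseteq\mathbb R^Q_+$, given an exact oracle for $N$ whose answers have polynomial size.*

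## 6 Conclusion

We have shown that the robust Network Loading Problem on undirected networks can be approximated within $O(\log^2k)$ for all demand polytopes, facility capacities and edge prices. We have also shown that cutset inequalities alone give a bound within a polylogarithmic factor of the optimum. This extends the role that [1] found for them under the hose model to arbitrary polyhedral uncertainty, in the form of a worst-case guarantee.

The gap of the cutset relaxation is now determined, as $\Theta(\log n)$, when the ratio of facility capacities is bounded. In general it lies between $\Omega(\log k)$ and $O(\log^3k)$. We do not know whether the logarithmic ratio available for known demands can be reached under uncertainty. Our proofs do not cover directed networks, preinstalled capacities or limits on the number of facilities. We have not optimized the constants or tested the algorithms computationally.

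## References

[1] A. Altın, H. Yaman, and M. Ç. Pınar, The robust network loading problem under polyhedral demand uncertainty: formulation, polyhedral analysis and computations, *Technical report*, Bilkent University, 2007.

[2] B. Awerbuch and Y. Azar, Buy-at-bulk network design, *Proceedings of FOCS*, 1997.

[3] Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, *Proceedings of FOCS*, 1996.

[4] W. Ben-Ameur and H. Kerivin, Routing of uncertain traffic demands, *Optimization and Engineering*, 2005.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, *Proceedings of SODA*, 2000.

[6] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, Approximability of capacitated network design, *Algorithmica*, 2015, 72.

[7] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour, Approximation algorithms for nonuniform buy-at-bulk network design, *SIAM Journal on Computing*, 2010, 39.

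[8] C. Chekuri and R. Jain, Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing, arXiv:2404.16725, 2024.

[9] E. Cohen, Size-estimation framework with applications to transitive closure and reachability, *Journal of Computer and System Sciences*, 1997, 55.

[10] M. Elkin and O. Neiman, Efficient algorithms for constructing very sparse spanners and emulators, *Proceedings of SODA*, 2017.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *Journal of Computer and System Sciences*, 2004, 69.

[12] I. Gholami and M. T. Hajiaghayi, Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap, arXiv:2611.06894, 2026.

[13] N. Goyal, N. Olver, and F. B. Shepherd, Dynamic vs. oblivious routing in network design, *Algorithmica*, 2011, 61.

[14] A. Gupta, M. T. Hajiaghayi, and H. Räcke, Oblivious network design, *Proceedings of SODA*, 2006.

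[15] B. Haeupler, D. E. Hershkowitz, and G. Zuzic, Tree embeddings for hop-constrained network design, *Proceedings of STOC*, 2021.

[16] R. Kyng, M. Probst Gutenberg, and T. Rieder, Random-shift revisited: tight approximations for tree embeddings and $\ell_1$-oblivious routings, *Proceedings of FOCS*, 2025.

[17] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *Journal of the ACM*, 1999, 46.

[18] T. L. Magnanti, P. Mirchandani, and R. Vachani, Modeling and solving the two-facility capacitated network loading problem, *Operations Research*, 1995, 43.

[19] S. Mattia and M. Poss, A comparison of different routing schemes for the robust network loading problem: polyhedral results and computation, *Computational Optimization and Applications*, 2018, 69.

[20] R. R. Mettu and C. G. Plaxton, The online median problem, *SIAM Journal on Computing*, 2003, 32.

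[21] G. L. Miller, R. Peng, and S. C. Xu, Parallel graph decompositions using random shifts, *Proceedings of SPAA*, 2013.
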